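Claude

*Autonomous unpublished manuscript*

Research article

# Almost sure convergence of the MZ conjugate gradient algorithm with random steplengths to local minimizers of generic coercive functions

**Abstract:** Maiza, Ziadi, Saleh and Almaymuni introduced the MZ conjugate gradient algorithm together with a scaled strong Wolfe line search. Their main theorem asserts that a subsequence of the gradients tends to zero, which does not distinguish minimizers from saddle points. We prove convergence to a local minimizer. Suppose that the objective is $C^3$, its level set is bounded, its stationary points are nondegenerate, and its saddle points satisfy an explicit condition on third derivatives. The last two requirements hold after adding almost any cubic polynomial. If each steplength is drawn uniformly from those that the line search accepts, then from every nonstationary starting point the iterates converge almost surely, and R-linearly, to a strict local minimizer. The search directions, restart test and line search conditions are unchanged. Neither the random choice nor the third-derivative condition can be omitted. Along the way, we prove the original conclusion for arbitrary acceptable steplengths on $C^1$ functions with a bounded level set, without a Lipschitz condition.

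**Keywords:** conjugate gradient methods; inexact line search; global convergence; saddle points; random steplengths

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{P}$$

where $f$ has a continuous gradient $g$ and need not be convex. With $g_k=g(x_k)$, a conjugate gradient (CG) method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.1}$$

The steplength $\alpha_k$ usually satisfies conditions of Wolfe type. Writing $y_k=g_{k+1}-g_k$, the Fletcher–Reeves, Polak–Ribière–Polyak and Hestenes–Stiefel parameters are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

For nonconvex functions, the usual convergence statement is

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$

Under suitable line searches it was proved for FR by Al-Baali [1], for the nonnegative PRP method by Gilbert and Nocedal [2], and for CG-DESCENT by Hager and Zhang [3]. It can fail for PRP and HS [4, 5]. Maiza et al. [6] combined a new parameter $\beta_k^{MZ}$ with a new line search and Powell's restart test [7]. Their Theorem 3.2 asserts (1.2) when the level set is bounded and $g$ is Lipschitz continuous. Other restart tests lead to complexity bounds [8, 9], and to linear convergence if the limit is a strong local minimizer [9]. None of these results excludes a saddle point as the limit.

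Saddle avoidance is known for other methods. From almost every starting point, strict saddles are avoided by gradient descent with a small constant step [10], by the heavy-ball method [11], and by gradient descent with a modified Armijo search [12]. These proofs apply stable manifold theory to a smooth iteration map. Other approaches add vector noise [13] or use Hessian information [14]. Closest to our result is that of Chen, Li and Lu [15], who show under generic assumptions that coordinate descent with random coordinates and random steplengths avoids strict saddles. In a CG method, however, the direction is determined by the past. Moreover, $\beta_k$ is a ratio of quantities that vanish at the saddle, and restarts make the iteration discontinuous.

Our main result is Theorem 3.3. For a generic $C^3$ function with a bounded level set, it replaces (1.2) by almost sure R-linear convergence to a strict local minimizer. It holds from **every** nonstationary starting point, and the only randomness is the choice of $\alpha_k$ among the values allowed in [6]. We know of no earlier saddle avoidance theorem for a nonlinear CG method with unperturbed directions and a Wolfe-type search.

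The idea is to magnify the iteration near a saddle, using different scales for the directions of positive and negative curvature. This gives a control system whose control is the steplength. We find two sequences of steplengths that lead to the same positive-curvature components but different negative-curvature components. Under a common continuation, at least one of them escapes.

Several tools come from earlier work. The argument with slowly turning directions is due to Gilbert and Nocedal [2], and the trapping of iterates by sufficient decrease follows the pattern of [16]. The study of reachable sets through dimension and Lie brackets comes from control theory [17], as used for Markov chains in [18]. Deducing nonconvergence from a uniform escape probability follows [13].

Section 2 recalls the algorithm and its descent properties. Section 3 contains two preparatory deterministic theorems and the main theorem. Section 4 shows that the assumptions are generic and gives examples, and Section 5 concludes.

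## 2. The conjugate gradient algorithm

### 2.1. The MZ formula and the corresponding algorithm

Put $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$, $u_k=d_k/\|d_k\|$ and $c_k=\|g_k\|/\|d_k\|$. The parameter of [6] is

$$\beta_k^{MZ}=\frac{\|g_{k+1}\|^2}{\|d_k\|^2}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}. \tag{2.1}$$

A steplength $\alpha>0$ is *acceptable* if

$$f(x_k+\alpha d_k)-f_k\le \delta c_k^2\,\alpha\, g_k^Td_k, \tag{2.2}$$

$$|g(x_k+\alpha d_k)^Td_k|\le-\sigma c_k^2\,g_k^Td_k, \tag{2.3}$$

where

$$\mu>1,\qquad 0<\delta<\sigma\le\frac{\mu-1}{\mu^2(\mu^2+1.2)}. \tag{2.4}$$

The last fraction decreases for $\mu\ge3/2$, and $\mu$ has no other role. We may therefore assume that $\mu\le 3/2$. Let $\Lambda_k$ be the set of acceptable steplengths.

**Algorithm 1: The MZ algorithm [6], with zero stopping tolerance**

- **Step 0.** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
- **Step 1.** If $g_k=0$, stop. Otherwise choose $\alpha_k\in\Lambda_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.
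- **Step 2.** If $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, set $\beta_k=0$ (a *restart*). Otherwise set $\beta_k=\beta_k^{MZ}$.
- **Step 3.** Set $d_{k+1}=-g_{k+1}+\beta_kd_k$, increase $k$, and return to Step 1.

The algorithm leaves the choice within $\Lambda_k$ open. The main theorem uses the following rule.

**Rule (R).** Select, measurably in $\alpha_0,\dots,\alpha_{k-1}$, a union $I_k$ of connected components of $\Lambda_k$ that has positive Lebesgue measure. Conditionally on the past, draw $\alpha_k$ uniformly from $I_k$.

For example, $I_k$ may be all of $\Lambda_k$, or one maximal interval of acceptable steplengths.

### 2.2. The sufficient descent property

If there is no restart at step $k$, then

$$\beta_k=(1+c_k^2-r_k)\frac{\|g_{k+1}\|^2}{\|g_k\|^2}>0,\qquad r_k=\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\in(-0.2,\,0.2). \tag{2.5}$$

Let $p_k=-g_k^Td_k/\|g_k\|^2$, and consider the condition

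$$|p_k-1|\le1-1/\mu, \tag{2.6}$$

which implies $2/3\le p_k\le4/3$. A *run* is any sequence produced by Steps 1–3 from a pair $(x_0,d_0)$ satisfying (2.6). This includes $d_0=-g_0$. The next lemma is essentially [6, Theorems 2.1 and 2.2, Lemma 3.1].

**Lemma 2.1.** *As long as a run has not stopped, (2.6) holds, and*

$$c_k\le\tfrac32,\qquad \sigma c_k^2<\tfrac14,\qquad \beta_k^2\|d_k\|^2\le\big(1-\tfrac13c_{k+1}^2\big)\|d_{k+1}\|^2. \tag{2.7}$$

*Proof.* Assume (2.6) at $k$. The Cauchy–Schwarz inequality gives $p_kc_k\le1$, so $c_k\le\mu$, and $\sigma c_k^2\le(\mu-1)/(\mu^2+1.2)<1/4$. A restart gives $p_{k+1}=1$. Otherwise, by (2.3)–(2.5),

$$|p_{k+1}-1|\le\sigma(1.2+c_k^2)c_k^2p_k\le\sigma\mu(1.2+\mu^2)\le1-1/\mu.$$

Finally, $\beta_k^2\|d_k\|^2=\|d_{k+1}+g_{k+1}\|^2=\|d_{k+1}\|^2-(2p_{k+1}-1)\|g_{k+1}\|^2$. □

**Lemma 2.2.** *Every step of a run satisfies*

$$f_k-f_{k+1}\ge\tfrac23\delta c_k^3\|g_k\|\|s_k\|,\qquad u_k^Ty_k\ge\tfrac12c_k\|g_k\|. \tag{2.8}$$

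*If there is no restart at step $k$, then also*

$$\|y_k\|^2\ge\|g_k\|^2+0.6\|g_{k+1}\|^2,\qquad \|u_{k+1}-u_k\|\le2c_{k+1}, \tag{2.9}$$

$$\frac{0.8\|g_{k+1}\|}{c_k\|g_k\|}\le\frac1{c_{k+1}}\le1+\frac{4\|g_{k+1}\|}{c_k\|g_k\|}. \tag{2.10}$$

*Proof.* Lemma 2.1 turns (2.2) and (2.3) into (2.8). For (2.9), expand $\|y_k\|^2$, and apply $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$ with $v=d_{k+1}$ and $w=\beta_kd_k$. For (2.10), insert (2.5) in $\beta_k\|d_k\|\le\|d_{k+1}\|\le\|g_{k+1}\|+\beta_k\|d_k\|$. □

## 3. The convergence analysis

A *saddle point* will mean a stationary point whose Hessian has a negative eigenvalue.

**Assumption 3.1.** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2.** The function $f$ is $C^2$, and $\nabla^2f$ is invertible at every stationary point in $\Omega$.

**Assumption 3.3.** The function $f$ is $C^3$. At every saddle point $z\in\Omega$, for each eigenvector $v$ of $\nabla^2f(z)$ with positive eigenvalue, there is an eigenvector $w$ with negative eigenvalue such that $\nabla^3f(z)[v,v,w]\ne0$.

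We first check, as in [6, Theorem 3.1], that the line search is well defined. This also shows that Rule (R) makes sense.

**Lemma 3.1.** *Under Assumption 3.1, $\Lambda_k$ is bounded and has nonempty interior.*

*Proof.* Let $h(\alpha)=f(x_k+\alpha d_k)-f_k-\delta c_k^2\alpha g_k^Td_k$. Then $h(0)=0$ and $h'(0)<0$, while $h(\alpha)>0$ when $\alpha>0$ and $x_k+\alpha d_k\notin\Omega$. Hence $\Lambda_k$ is bounded, and $h$ has a negative minimum on $(0,\infty)$. At the minimizer, both (2.2) and (2.3) are strict, because $\delta<\sigma$. □

**Lemma 3.2.** *Under Assumption 3.1, every infinite run has the following properties.*

*(i) $c_k\|g_k\|\to0$.*

*(ii) Let $\lambda>0$. No tail of the indices can be divided into consecutive finite blocks so that the block sums of $c_k$ tend to zero and every block contains an index with $\|s_k\|\ge\lambda$.*

*Proof.* (i) Both factors are bounded above. If the claim fails, both are bounded away from zero along a subsequence. By (2.8), so is $\|y_k\|$. Uniform continuity of $g$ on $\Omega$ gives the same for $\|s_k\|$, and then (2.8) gives it for $f_k-f_{k+1}$. This is impossible, since $f_k$ converges.

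(ii) Suppose that such blocks exist. Then $c_k\to0$, so restarts eventually cease, because a restart gives $c_{k+1}=1$. Fix $N>2\operatorname{diam}(\Omega)/\lambda$. Take $N$ consecutive blocks after the last restart over which $\sum c_k\le1/2$, and let $i$ be their first index. By (2.9), $\|u_k-u_i\|\le1$ throughout these blocks, so $u_k^Tu_i\ge1/2$. The iterates therefore advance by at least $N\lambda/2>\operatorname{diam}\Omega$ in the direction $u_i$, a contradiction. □

This already gives the conclusion of [6, Theorem 3.2] without the Lipschitz assumption. The proof in [6] treats $\min_k\alpha_k$ as a positive number, which is not established there. We do not need that step.

**Theorem 3.1.** *If $f$ is $C^1$ and Assumption 3.1 holds, every infinite run satisfies (1.2).*

*Proof.* Otherwise $c_k\to0$ by Lemma 3.2(i), and restarts cease. By (2.9) and uniform continuity, $\|s_k\|$ is bounded away from zero. Blocks of one index then contradict Lemma 3.2(ii). □

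When $f$ is $C^2$, put $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $H_ks_k=y_k$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, every infinite run has $\limsup c_k>0$.*

*Proof.* Suppose that $c_k\to0$. Then restarts cease and $\|u_k-u_{k-1}\|\to0$. There are finitely many stationary points in $\Omega$. Surround them by small open balls with disjoint closures.

Let $x_{k-1},x_k,x_{k+1}$ lie in one ball. The matrices $H_{k-1}$ and $H_k$ are close to the same invertible matrix. Thus, if the balls are small and $k$ is large, the unit vectors along $y_{k-1}$ and $y_k$ differ by at most $1/20$. Since $g_k^Ty_{k-1}>0$ by (2.5), we get $g_k^Ty_k\ge-\|g_k\|\|y_k\|/20$. Hence

$$0.2\|g_{k+1}\|^2>g_k^Tg_{k+1}\ge0.95\|g_k\|^2-0.05\|g_k\|\|g_{k+1}\|.$$

This forces $\|g_{k+1}\|>2\|g_k\|$, and (2.10) gives $c_{k+1}\le c_k/1.6$.

Consequently each maximal string of consecutive iterates in one ball is finite. If it begins at a large index $i$, the sum of $c_k$ over it is at most $c_i+3c_{i+1}$. Use these strings as blocks, and make each index with $x_k$ outside the balls a block by itself. The last step of a block either joins two different balls or has an endpoint outside all of them, where $\|g\|$ is bounded away from zero. Its length is bounded away from zero in both cases, in the second by (2.9). This contradicts Lemma 3.2(ii). □

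**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, every infinite run converges to a stationary point $z$. There is an integer $M\ge2$, depending on the run, such that for all $j\ge k\ge0$,*

$$c_k\ge\frac1M,\qquad \frac1M\le\alpha_k\le M,\qquad \|x_j-z\|\le M\Big(1-\frac1M\Big)^{j-k}\|x_k-z\|. \tag{3.1}$$

*Proof.* By Lemmas 3.2(i) and 3.3, some subsequence tends to a stationary point $z$ and has $c_k$ bounded away from zero. Normalize $z=0$ and $f(0)=0$. Then $f_k>0$ and $f_k\to0$.

Near $0$, $\|g(x)\|$ is comparable to $\|x\|$, and $|f(x)|\le C\|x\|^2$. Here and below, $C$ denotes positive constants depending only on $f$, $z$ and $\delta$. For $x_k$ near $0$, (2.8) and $f_{k+1}>0$ give

$$\|s_k\|+\|x_{k+1}\|\le Cc_k^{-3}\|x_k\|. \tag{3.2}$$

We claim that for every sufficiently small $c>0$ there is $\rho>0$ such that

$$\|x_k\|\le\rho\ \text{ and }\ c_k\ge c\quad\Longrightarrow\quad c_{k+1}\ge c. \tag{3.3}$$

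Suppose that the left side holds but $c_{k+1}<c\le1/2$. There is then no restart at step $k$. For small $\rho$, (2.10) and (3.2) yield

$$\|g_{k+1}\|\ge\|g_k\|/8,\qquad c^4\le c_k^4\le Cc_{k+1}\le Cc.$$

The first inequality gives $\|s_k\|\le C\|g_{k+1}\|$, and therefore

$$\frac{\beta_k}{\alpha_k}\ge\frac{\|d_{k+1}\|-\|g_{k+1}\|}{\|s_k\|}\ge\frac1{Cc}.$$

The second shows that $c_k$ is small when $c$ is small. By (2.3), (2.5) and (2.6), we then have

$$\beta_kd_k^Ty_k-2g_{k+1}^Ty_k\le\Big[\tfrac43(1+c_k^2-r_k)(1+\sigma c_k^2)-2(1-r_k)\Big]\|g_{k+1}\|^2\le-\tfrac12\|g_{k+1}\|^2.$$

It follows that, for small $c$,

$$d_{k+1}^TH_kd_{k+1}=g_{k+1}^TH_kg_{k+1}+\frac{\beta_k}{\alpha_k}\big(\beta_kd_k^Ty_k-2g_{k+1}^Ty_k\big)\le-\|g_{k+1}\|^2.$$

Thus $u_{k+1}^TH_ku_{k+1}\le-c^8/C$, whereas $u_{k+1}^TH_{k+1}u_{k+1}>0$ by (2.8). For fixed $c$, two applications of (3.2) show that $x_{k+1}$ and $x_{k+2}$ are $O(\rho)$. Hence $\|H_k-H_{k+1}\|$ is arbitrarily small when $\rho$ is small. This contradiction proves (3.3).

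Fix such a $c$ below the lower bound of $c_k$ on the subsequence. If $\|x_k\|\le\rho$ and $c_k\ge c$, then (2.8) gives $\|s_k\|\ge c\|g_k\|/C$. So, for some $\eta>0$ independent of $k$,

$$\eta\|x_k\|^2\le f_k-f_{k+1}\le f_k\le C\|x_k\|^2. \tag{3.4}$$

By (3.2), $\|x_{k+1}\|\le Cc^{-3}(f_k/\eta)^{1/2}$, which is at most $\rho$ for large $k$. Starting from a late index of the subsequence, induction with (3.3) shows that $\|x_k\|\le\rho$ and $c_k\ge c$ for all large $k$.

For these $k$, (3.4) shows that $f_k$ is comparable to $\|x_k\|^2$ and decreases by at least a fixed factor at each step. Also, $\alpha_k=c_k\|s_k\|/\|g_k\|$ is bounded above and away from zero. Enlarging $M$ to cover the finitely many earlier indices gives (3.1). □

It remains to exclude saddle points. Let $z=0$ be a nondegenerate saddle point with $f(0)=0$ and Hessian $H$. Write $\mathbb R^n=E^+\oplus E^-$ for the positive and negative spectral subspaces of $H$, and $v=v^++v^-$ for the corresponding decomposition of a vector.

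**Lemma 3.4.** *Let $f$ be $C^3$, let Assumption 3.1 hold, and let an infinite run satisfy (3.1) with $z=0$. There is a constant $K$, depending only on $f$, $\Omega$, $z$ and $M$, such that*

$$\|x_j^-\|\le K\big(\|x_k^-\|+\|x_k\|^2\big)\qquad(j\ge k). \tag{3.5}$$

*Moreover, $\|x_k^-\|+\|d_k^-\|=o(\|x_k\|)$.*

*Proof.* Let $w$ be a unit eigenvector of $H$ with eigenvalue $-b<0$. Put $\xi_j=w^Tx_j$ and $\zeta_j=w^Td_j$. Then

$$\xi_{j+1}=\xi_j+\alpha_j\zeta_j,\qquad \zeta_{j+1}=b\xi_{j+1}+\beta_j\zeta_j+e_{j+1}, \tag{3.6}$$

where $|e_j|\le C_1\|x_j\|^2$ by Taylor's formula on $\Omega$.

Suppose that $\sup_{j>k}\xi_j$ is positive and at least $\xi_k$. Since $\xi_j\to0$, the supremum is attained at some $j>k$, and there $\zeta_{j-1}\ge0\ge\zeta_j$. As $\beta_{j-1}\ge0$, (3.6) and (3.1) give $b\xi_j\le|e_j|\le C_1M^2\|x_k\|^2$. The same argument applies to $-w$. With $K_1=C_1M^2/b$, we conclude that

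$$|\xi_j|\le\max\{|\xi_k|,K_1\|x_k\|^2\}\quad(j\ge k),\qquad \xi_k\zeta_k>0\ \Longrightarrow\ |\xi_k|\le K_1\|x_k\|^2.$$

Summing the first bound over an orthonormal eigenbasis of $E^-$ proves (3.5). By the implication, whatever the signs of $\xi_k$ and $\zeta_k$,

$$|\zeta_k|+b|\xi_k|\le|\zeta_k-b\xi_k|+2bK_1\|x_k\|^2\le\beta_{k-1}|\zeta_{k-1}|+O(\|x_k\|^2).$$

Now $\|d_k\|$ is comparable to $\|x_k\|$. By (2.7), the numbers $\omega_k=(|\zeta_k|+b|\xi_k|)/\|d_k\|$ satisfy

$$\omega_k\le\Big(1-\frac1{3M^2}\Big)^{1/2}\omega_{k-1}+O(\|x_k\|).$$

Hence $\omega_k\to0$. □

We next define the system that appears when the iteration is magnified near $0$. For $\kappa\ge0$, put

$$Q(v)=\tfrac12\big(\nabla^3f(0)[v,v,\cdot]\big)^-\quad(v\in E^+),\qquad G(X)=HX+\kappa Q(X^+).$$

Assumption 3.3 says that $Q$ vanishes at no eigenvector of $H$ in $E^+$. The *model* is

$$X_{j+1}=X_j+a_jD_j,\qquad D_{j+1}=-G(X_{j+1})+\beta_jD_j. \tag{3.7}$$

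Here the acceptable steps $a_j$, the restart test and $\beta_j$ are those of Algorithm 1 at $(X_j^+,D_j^+)$ for the convex quadratic $\frac12v^THv$ on $E^+$. We require that $X_0^+\ne0$ and that $(X_0^+,D_0^+)$ satisfies (2.6). The plus parts thus form a run on this quadratic.

If $a_j^*$ is the exact minimizing step, the acceptable steps form the interval $[(1-\sigma c_j^2)a_j^*,\,(1+\sigma c_j^2)a_j^*]$. Condition (2.2) is strict on this interval, because $1-a/(2a_j^*)>3/8>\delta c_j^2$ there.

Call a step *regular* if it is interior to this interval and the restart test is not an equality. In particular, a regular step has $X_{j+1}^+\ne0$. Equality in the test means that $a_j$ solves one of two quadratic equations with leading coefficient $0.2\|HD_j^+\|^2>0$. So all but finitely many acceptable steps are regular. After a small perturbation, a finite regular sequence stays regular and has the same restarts.

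We use three standard facts of real algebraic geometry (see [19, Sections 2.8 and 3.3] for dimension and nonsingular points). Let $\varphi$ be a rational map defined on a nonempty open set $O\subset\mathbb R^N$, and let $V$ be the real Zariski closure of $\varphi(O)$.

- **(F1)** The set $V$ is irreducible and contains all values of $\varphi$, including those taken outside $O$. Its dimension is the maximal rank of $d\varphi$, and its proper algebraic subsets have smaller dimension.
- **(F2)** If a polynomial map is not identically zero on $V$, then it is nonzero at some point of $V$ that has a neighborhood in $V$ contained in $\varphi(O)$. Indeed, on a dense open subset of $O$, the rank of $d\varphi$ is maximal and the value of $\varphi$ is a nonsingular point of $V$ outside the zero set.
- **(F3)** Call a polynomial vector field *tangent* to $V$ if, as a derivation, it preserves the ideal of $V$. By analyticity, this is equivalent to invariance of $V$ under its local flow. Linear combinations and Lie brackets of tangent fields are tangent.

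**Lemma 3.5.** *Suppose that $Q$ vanishes at no eigenvector of $H$ in $E^+$, and that $(X_0^-,D_0^-,\kappa)\ne(0,0,0)$. Then the model has an infinite sequence of regular steps along which $X_j^-$ is unbounded.*

*Proof.* Along any infinite regular sequence, $a_j$ is bounded away from zero, by Theorem 3.2 applied on $E^+$. Consider, for $b>0$, the homogeneous recurrence

$$\xi_{j+1}=\xi_j+a_j\zeta_j,\qquad\zeta_{j+1}=b\xi_{j+1}+\beta_j\zeta_j. \tag{3.8}$$

If $\xi_i\ne0$ and $\xi_i\zeta_i\ge0$, then $|\xi_{j+1}|\ge(1+ba_j)|\xi_j|>0$ for all $j>i$. Hence $|\xi_j|\to\infty$.

It therefore suffices to find two finite regular sequences that end at states

$$(X,D)\ \text{ and }\ (X+w,\widetilde D),\qquad 0\ne w\in E^-,\quad \widetilde D-D\in\{0,-Hw\}. \tag{3.9}$$

These states have the same plus parts, so they can be continued with the same regular steps. In an eigenbasis of $E^-$, each coordinate of their difference solves (3.8), and one coordinate is unbounded. At least one of the two continuations then has the required property.

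Fix one infinite regular sequence, and freeze its pattern of restarts. The state after $N$ steps becomes a rational function $\varphi_N(a_0,\dots,a_{N-1})$. It describes actual regular steps on a nonempty open set $O_N$. We distinguish three cases.

*Case 1: $\kappa=0$ and a restart occurs.* Let the first restart be at step $j$. The earlier steps act on $(X^-,D^-)$ by invertible linear maps, so $(X_j^-,D_j^-)\ne0$. After a small change of $a_j$, we have $X_{j+1}^-\ne0$ and $D_{j+1}^-=-HX_{j+1}^-$. Since $\kappa=0$, the minus coordinates themselves solve (3.8). One of them is unbounded under any regular continuation.

*Case 2: $\kappa>0$ and infinitely many restarts occur.* For each $N$ with $\beta_{N-1}=0$, let $V_N\subset\mathbb R^n$ be the Zariski closure of the set of positions $X_N$ reached from $O_N$. Put

$$S_t(X)=X-tG(X).$$

Between two consecutive such indices $N<N'$, the formal steps $(t,0,\dots,0)$ send $X_N$ to $S_t(X_N)$. The formulas are defined for small $t$, since at $t=0$ all the directions involved are positive multiples of $-G(X_N)$. By (F1), and because $S_t(X)$ is polynomial in $(t,X)$, we get $S_t(V_N)\subset V_{N'}$ for every real $t$.

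In particular, $V_N\subset V_{N'}$. The dimensions are bounded, so $V_N=V_{N'}=:V$ for some $N$. This set is invariant under every $S_t$. For small $t$, the map $S_t$ has a polynomial inverse, so $S_t(V)=V$ by (F1).

Since $G$ is quadratic, direct expansion gives

$$S_sS_tX-S_tS_sX=\kappa st(s-t)Q(HX^+).$$

Also, $S_t(X+w)=S_tX+(I-tH)w$ for $w\in E^-$. Hence, for $X\in V$ and small $s,t$, the set $V$ contains

$$(S_tS_s)^{-1}S_sS_tX=X+\kappa st(s-t)(I-sH)^{-1}(I-tH)^{-1}Q(HX^+). \tag{3.10}$$

The map $X\mapsto Q(HX^+)$ is not identically zero on $V$. To see this, take $X\in V$ with $X^+\ne0$, and apply $S_{1/\lambda}$ for all but one of the eigenvalues $\lambda$ present in $X^+$. The result lies in $V$, and its plus part is an eigenvector.

By (F2) and (3.10), there are two positions $X$ and $X+w$, with $0\ne w\in E^-$, that are both reached from $O_N$. The last step is a restart, so their directions differ by $-Hw$. This is (3.9).

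*Case 3: there are finitely many restarts, and none if $\kappa=0$.* Consider indices $N$ after the last restart. Now let $V_N\subset\mathbb R^{2n}$ be the Zariski closure of $\varphi_N(O_N)$. Define

$$B_{s,t}(X,D)=(X+sD,\,tD),\qquad \Theta(X,D)=(X,\,D-G(X)).$$

One step is $\Theta\circ\psi$, where $\psi(X,D,a)=B_{a,\beta}(X,D)$ and

$$\beta=\frac{\|\gamma'\|^2}{\|D^+\|^2}+\frac{\gamma'^T(\gamma'-\gamma)}{\|\gamma\|^2},\qquad \gamma=HX^+,\quad h=HD^+,\quad\gamma'=\gamma+ah.$$

We first show that the dimension of $V_N$ grows until $V_N$ is invariant under all $B_{s,t}$. Take a point of $O_N$ at which $d\varphi_N$ has maximal rank. Let $(X,D)$ be the value of $\varphi_N$ there, and let $T$ be the image of $d\varphi_N$. Note that $\gamma\ne0$ and $h\ne0$. Let $\Pi$ be the plane spanned by $(D,0)$ and $(0,D)$. The differential of $\psi$ is

$$d\psi(\dot X,\dot D,\dot a)=B_{a,\beta}(\dot X,\dot D)+(\dot aD,\dot\beta D).$$

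For all but finitely many $a$ we have $\beta\ne0$, and then $B_{a,\beta}$ is a linear isomorphism that preserves $\Pi$. Thus $T'=d\psi(T\times\mathbb R)$ and $T$ have the same dimension modulo $\Pi$. Varying $a$ alone gives the vector $(D,(\partial_a\beta)D)\in T'\cap\Pi$.

Suppose that $T\cap\Pi$ contains a nonzero vector $(sD,tD)$. Choose $\dot a=-s-at$, so that $X+aD$, and with it $\gamma'$, is fixed to first order. The image under $d\psi$ is $(0,R(a)D)$, where

$$R(a)=t\beta+\dot\beta=-t\frac{\|\gamma'\|^2}{\|D^+\|^2}+\frac{\gamma'^Th}{\|\gamma\|^2}\,(ta-s-2s\nu a),\qquad\nu=\frac{\gamma^Th}{\|\gamma\|^2}.$$

This polynomial in $a$ is not zero. Indeed, with $q=\|\gamma\|^2/\|D^+\|^2$, its constant and quadratic coefficients are

$$-tq-s\nu\qquad\text{and}\qquad\frac{\|h\|^2}{\|\gamma\|^2}\,(t-tq-2s\nu).$$

If both vanish, then $t(1+q)=0$, so $t=0$ and $s\nu=0$. The linear coefficient is then $-s\|h\|^2/\|\gamma\|^2\ne0$.

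For a suitable $a$, we therefore have

$$\dim(T'\cap\Pi)\ge\min\{2,\,1+\dim(T\cap\Pi)\}.$$

Since $\Theta$ is a polynomial automorphism, $\dim V_{N+1}\ge\dim V_N$, with strict inequality unless $\Pi\subset T$.

The dimensions are at most $2n$. So for all large $N$ they are constant, and $\Pi\subset T$ at every point of maximal rank. The fields $(D,0)$ and $(0,D)$ are then tangent to $V_N$. Hence $V_N$ is invariant under $B_{s,t}$ for $t>0$, and by polynomial identity for all real $s,t$. It follows that $V_{N+1}\subset\Theta(V_N)$, and equality holds by (F1).

Fix such an $N$, and put $V=V_N$. As $\Theta(V)=V_{N+1}$ is also invariant under $B_{0,t}$, the set $V$ is invariant under

$$B_{0,1/t}\,\Theta^{-1}B_{0,t}\,\Theta:\ (X,D)\mapsto\big(X,\,D+(t^{-1}-1)G(X)\big)\qquad(t\ne0).$$

Thus both $\mathcal A=(D,0)$ and $\mathcal Y=(0,G(X))$ are tangent to $V$. Their successive brackets are

$$[\mathcal A,\mathcal Y]=(-G,\,G'D),\qquad [\mathcal A,[\mathcal A,\mathcal Y]]=(-2G'D,\,2\kappa Q(D^+)),$$

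$$[\mathcal A,[\mathcal A,[\mathcal A,\mathcal Y]]]=(-6\kappa Q(D^+),\,0).$$

If $\kappa>0$, the field $(Q(D^+),0)$ is therefore tangent to $V$. It is not identically zero there. Indeed, by the invariances above, $(X,D)\in V$ implies $(S_tX,G(S_tX))\in V$ for every $t$. As in Case 2, we reach a point of $V$ at which $D^+$ is an eigenvector.

If $\kappa=0$, put $\mathcal A_i=(H^iD,0)$. Then $[\mathcal A_i,[\mathcal A,\mathcal Y]]=-2\mathcal A_{i+1}$, so every $\mathcal A_i$ is tangent to $V$. The projection onto $E^-$ is a polynomial in $H$, so $(D^-,0)$ is tangent to $V$. If $D^-$ vanished identically on $V$, applying $\mathcal Y$ would show that $X^-$ does too. This is impossible, since there are no restarts and every step acts invertibly on $(X^-,D^-)\ne0$.

In both situations, $V$ has a tangent field $(w(D),0)$, with $w(D)\in E^-$, that is not identically zero on $V$. Its flow is $(X,D)\mapsto(X+tw(D),D)$. By (F2), two distinct states on one of these flow lines are reached from $O_N$. This is (3.9). □

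We can now prove the main result.

**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold, and let $g(x_0)\ne0$. Run Algorithm 1 with parameters satisfying (2.4) and steplengths chosen by Rule (R). Then, with probability one, the iterates converge R-linearly to a point $z$ with*

$$\nabla f(z)=0\qquad\text{and}\qquad\nabla^2f(z)\ \text{positive definite}.$$

*In particular, $z$ is a strict local minimizer of $f$.*

*Proof.* There are finitely many stationary points in $\Omega$, so at each iteration only finitely many acceptable steplengths lead to one. The run is therefore almost surely infinite. By Theorem 3.2, it satisfies (3.1) for some stationary point $z$ and some integer $M$.

There are countably many pairs $(z,M)$. Fix one for which $z$ is a saddle point, and let $\mathcal E$ be the event that the run is infinite and (3.1) holds. It suffices to prove that $\mathbb P(\mathcal E)=0$. Normalize $z=0$ and $f(0)=0$, and let $K$ be the constant of Lemma 3.4.

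Suppose that $\mathbb P(\mathcal E)>0$. Use the conditional probabilities defined by Rule (R). By Lévy's zero–one law, there is a run in $\mathcal E$ along which

$$\mathbb P(\mathcal E\mid\alpha_0,\dots,\alpha_{k-1})\to1. \tag{3.11}$$

*Rescaling.* For this run, put

$$\varepsilon_k=\|x_k\|,\qquad m_k=\|x_k^-\|+\|d_k^-\|+\varepsilon_k^2,\qquad L_kv=\varepsilon_kv^++m_kv^-.$$

Lemma 3.4 gives $m_k/\varepsilon_k\to0$, and (3.1) gives $\|d_k\|=O(\varepsilon_k)$. Pass to a subsequence on which

$$\big(L_k^{-1}x_k,\ L_k^{-1}d_k,\ \varepsilon_k^2/m_k\big)\to(X_0,D_0,\kappa).$$

Then $\|X_0^+\|=1$ and $\|X_0^-\|+\|D_0^-\|+\kappa=1$.

Taylor's formula gives $g(x)=Hx+\frac12\nabla^3f(0)[x,x,\cdot]+o(\|x\|^2)$. Hence, uniformly on bounded sets,

$$L_k^{-1}g(L_kX)\to G(X),\qquad\varepsilon_k^{-2}(L_kX)^T(L_kY)\to(X^+)^TY^+. \tag{3.12}$$

Moreover, $\varepsilon_k^{-2}f(L_kX)\to\frac12(X^+)^THX^+$ in $C^2$ on bounded sets. In particular, (2.6) passes to the limit, so $(X_0,D_0)$ is a valid initial state of the model.

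*A set of escaping steplengths.* By Lemma 3.5, some finite regular sequence $(a_0,\dots,a_{N-1})$ gives $\|X_N^-\|>K$. Choose $\tau>0$ so that every sequence in the cube

$$W=\prod_{j=0}^{N-1}[a_j-\tau,\,a_j+\tau]$$

is regular, has the same restarts, and gives $\|X_N^-\|>K$. Choose $M'\ge M$ strictly larger than the right endpoints of all the acceptable intervals that the model meets along these sequences.

Continue the actual algorithm from $(x_k,d_k)$ with $N$ steplengths from $W$. By (3.12), compactness of $W$ and induction on $j$, the rescaled states $(L_k^{-1}x_{k+j},L_k^{-1}d_{k+j})$ converge uniformly on $W$ to the model states. For large $k$ in the subsequence, the restart decisions also agree with those of the model.

By the $C^2$ convergence, each line search function is then strictly convex on $[0,M']$. Condition (2.3) defines one interval $J$ there, whose endpoints converge to those of the model interval. Condition (2.2) holds on $J$, because it is strict in the model. Thus, at step $k+j$, the set $J=\Lambda_{k+j}\cap[0,M']$ is a component of $\Lambda_{k+j}$, and it contains $[a_j-\tau,a_j+\tau]$.

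After the $N$ steps, we have $\|x_{k+N}^-\|>Km_k$. By (3.5), no such continuation belongs to $\mathcal E$.

*The probability of escape.* At step $k+j$, suppose that the preceding $j$ steplengths fell in their intervals. The sampling set $I_{k+j}$ either contains $J$ or is disjoint from it, and $I_{k+j}\setminus J\subset(M',\infty)$. In either case,

$$\alpha_{k+j}\in[a_j-\tau,\,a_j+\tau]\cup(M',\infty)$$

with conditional probability at least $2\tau/M'$. A steplength above $M'$ excludes $\mathcal E$ by (3.1), and a full sequence of steplengths in $W$ excludes it as shown above. Therefore, for all large $k$ in the subsequence,

$$\mathbb P(\mathcal E\mid\alpha_0,\dots,\alpha_{k-1})\le1-(2\tau/M')^N.$$

This contradicts (3.11).

So almost surely the Hessian at the limit has no negative eigenvalue. It is invertible by Assumption 3.2, and hence positive definite. □

## 4. Applications and examples

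### 4.1. Typical objective functions

Assumptions 3.2 and 3.3 are generic in the following sense. "Almost every" refers to Lebesgue measure on the coefficients.

**Proposition 4.1.** *Let $f\in C^3(\mathbb R^n)$. For almost every polynomial $P$ of degree at most $3$, the function $f+P$ satisfies the conditions of Assumptions 3.2 and 3.3 at all its stationary points. If $\nabla^3f\ne0$ almost everywhere, the same holds with degree at most $2$.*

*Proof.* Let $H$ be a symmetric matrix and $\mathcal T$ a symmetric trilinear form. Call $(H,\mathcal T)$ *good* if $H$ is invertible, has simple eigenvalues, and has unit eigenvectors $v_i$ with $\mathcal T[v_i,v_i,v_j]\ne0$ for all $i\ne j$. This is an open condition. If the second and third derivatives at a stationary point form a good pair, both assumptions hold there.

Almost every $H$ is invertible with simple eigenvalues. For such an $H$, the bad forms $\mathcal T$ lie in finitely many hyperplanes. So almost every pair is good.

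Ignoring the constant term, write $P(x)=\ell^Tx+\widetilde P(x)$, where $\widetilde P$ contains the terms of degrees $2$ and $3$. For fixed $x$, the map from $\widetilde P$ to the second and third derivatives of $f+\widetilde P$ at $x$ is an affine bijection. By Fubini's theorem, the pairs $(x,\widetilde P)$ that give bad derivatives form a null set. The map

$$(x,\widetilde P)\mapsto\big(-\nabla(f+\widetilde P)(x),\ \widetilde P\big)$$

is $C^1$ between spaces of equal dimension, so it sends this set to a null set. The image contains every $(\ell,\widetilde P)$ for which $f+P$ has a stationary point with bad derivatives.

For degree $2$, the same argument applies once we know that, for each fixed $\mathcal T\ne0$, almost every $H$ gives a good pair. This is clear for $n=1$. For $n\ge2$ and $i\ne j$, the analytic function $U\mapsto\mathcal T[Uv_i,Uv_i,Uv_j]$ on $SO(n)$ is not identically zero. Otherwise the odd function $v\mapsto\mathcal T[v,v,v]$ would be constant on the unit sphere, and $\mathcal T$ would vanish. So its zero set has Haar measure zero. The claim follows from Fubini's theorem and the invariance of Lebesgue measure under $H\mapsto UHU^T$. □

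**Corollary 4.1.** *Let $f$ be $C^3$ with $f(x)/\|x\|^3\to\infty$ as $\|x\|\to\infty$. For almost every polynomial $P$ of degree at most $3$, the conclusion of Theorem 3.3 holds for $f+P$ from every nonstationary starting point. If $f$ is real analytic and $f(x)/\|x\|^2\to\infty$, the same holds with degree at most $2$.*

*Proof.* The growth conditions make $f+P$ coercive, which gives Assumption 3.1. In the analytic case, $f$ is not a polynomial of degree at most $2$, so $\nabla^3f\ne0$ almost everywhere. Apply Proposition 4.1. □

### 4.2. A test function

For $|\theta|\le1/4$, consider the coercive polynomial

$$f_\theta(s,t)=\tfrac12s^2+\tfrac14s^4+\tfrac14(t^2-1)^2+\theta s^2t.$$

A stationary point with $s\ne0$ would satisfy $s^2=-1-2\theta t$, so $|t|>2$. It would also satisfy $t^3-(1+2\theta^2)t-\theta=0$, which is then impossible. The stationary points are therefore the nondegenerate minimizers $(0,\pm1)$ and the saddle point $(0,0)$. At the saddle, the Hessian is $\operatorname{diag}(1,-1)$ and $\partial_s^2\partial_tf_\theta=2\theta$. For $\theta\ne0$, Theorem 3.3 gives almost sure convergence to $(0,1)$ or $(0,-1)$ from every nonstationary point.

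*Assumption 3.3 cannot be omitted.* Let $\theta=0$ and $x_0=(s,0)$ with $s\ne0$. All gradients and directions stay on the first axis. For every choice of acceptable steplengths, the algorithm stops at the saddle or, by Theorem 3.2, converges to it.

*Rule (R) cannot be replaced by arbitrary acceptable steplengths.* Let $\theta\ne0$, and let $s\ne0$ be small. The implicit function theorem gives $t=O(s^2)$ with

$$t^3-t+\theta s^2=\lambda t,\qquad\lambda=1+s^2+2\theta t.$$

At $x_0=(s,t)$ we have $g_0=\lambda x_0$, so the step $\alpha_0=1/\lambda$ ends exactly at the saddle. It satisfies (2.3) trivially. It also satisfies (2.2), since the decrease is $s^2/2+O(s^4)$ while the required decrease is $\delta s^2+O(s^4)$, with $\delta<1/4$.

## 5. Conclusions

For a $C^3$ function with a bounded level set that satisfies the generic Assumptions 3.2 and 3.3, the freedom in the MZ line search is enough to avoid saddle points. Drawing the steplength uniformly from the acceptable values gives almost sure R-linear convergence to a strict local minimizer from every nonstationary starting point. For arbitrary acceptable steplengths, the original conclusion (1.2) needs only a continuous gradient and a bounded level set.

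The constants in the linear rate depend on the run, and the proof gives no explicit bound on the time spent near a saddle. We have not treated degenerate saddle points, or deterministic line searches with a random starting point.

## References

1. M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121–124.
2. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
3. W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM J. Optim.*, **16** (2005), 170–192.
4. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. **1066**, Springer, 1984, 122–141.
5. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, preprint, 2026, arXiv:2609.09686.
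6. A. Maiza, R. Ziadi, M. A. Saleh, A. Z. Almaymuni, An improved conjugate gradient algorithm by adapting a new line search technique, *Electron. Res. Arch.*, **33** (2025), 2148–2171.
7. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
8. R. Chan–Renous-Legoubin, C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.*, **10** (2022), 100044.
9. A. Neumaier, M. Kimiaei, B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, *Numer. Algorithms*, **97** (2024), 1607–1633.
10. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.*, **176** (2019), 311–337.
11. M. O'Neill, S. J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, *Math. Program.*, **176** (2019), 403–427.
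12. A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, preprint, 2025, arXiv:2507.13804.
13. R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.*, **18** (1990), 698–712.
14. C. W. Royer, M. O'Neill, S. J. Wright, A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization, *Math. Program.*, **180** (2020), 451–488.
15. Z. Chen, Y. Li, J. Lu, On the global convergence of randomized coordinate gradient descent for nonconvex optimization, *SIAM J. Optim.*, **33** (2023), 713–738.
16. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
17. B. Jakubczyk, E. D. Sontag, Controllability of nonlinear discrete-time systems: A Lie-algebraic approach, *SIAM J. Control Optim.*, **28** (1990), 1–33.
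18. S. P. Meyn, R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, London, 1993.
19. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
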